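\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Polar Stabilization of Underactuated Surface Vessels:\\
A Short Proof by a First-Order Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pettersen and Krsti\'c (2026) park a surface vessel without sway actuation by
applying the unicycle law GloBa to the vessel's zero-sideslip point. We give a
short, self-contained proof of their theorem, for the four-state and the
six-state model. The hypotheses are theirs: a constant sway damping rate, a sign
condition on the surge--yaw coupling, arbitrary positive gains, and a start with
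the zero-sideslip point off its target. The proof reads the definition of that
point as a differential equation for the position of the hull. This equation is
a stable first-order lag, driven by the pose of the unicycle and by neither of
its inputs. Global asymptotic stability in polar variables then follows from
three scalar linear inequalities, with no Lyapunov function for the full state
and no additional step for asymmetric damping. The same lag yields the
dissipation inequalities of the original Lyapunov functions, with unchanged
constants. For the four-state model, it also carries class $\mathcal{KL}$
estimates for other polar unicycle laws over to the vessel.
\end{abstract}

%=====================================================================
\section{Introduction}

This paper gives a simpler proof of the main result of \citet{PK}, which is
their Theorem~1 together with its six-state version, their Theorem~3. The
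feedback laws, the hypotheses and all the conclusions are retained.

\paragraph{Problem.}
A vessel driven by a surge force and a yaw moment is to be brought to rest at a
given pose. The condition of \citet{brockett} rules out continuous
time-invariant stabilizers in Cartesian coordinates, and the global designs of
\citet{mazenc}, \citet{dongguo} and \citet{ma11} are time-varying. A unicycle
can be parked by time-invariant feedback in polar coordinates
\citep{aicardi95,todorovski}. \citet{PK} bring this approach to the vessel
through a velocity-dependent point $a$ that obeys the unicycle equations.

It then remains to show that the hull comes to rest when $a$ does. For this,
\citet{PK} form an energy balance from the surge and sway equations. With
asymmetric damping, the yaw rate enters the balance. They bound the yaw rate by
the angular dissipation and absorb it with a nonlinear weight on the angular
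Lyapunov function. The angular dissipation, and the passage from the resulting
Lyapunov function to a $\mathcal{KL}$ estimate, are taken from
\citet{todorovski}.

Our starting point is that, apart from an offset fixed in the hull, $a$ is the
position of the hull plus a positive definite matrix times its velocity. If such
a sum tends to zero, so do the position and the velocity. This is the familiar
sliding-variable argument of \citet{slotine}. Cascade arguments are also well
established for ships. The closest one is \citet[Lemma~1]{ma11}, in which the
driven subsystem is still forced by the yaw rate (Remark~\ref{rem:prior}).

\paragraph{Contributions.}
\begin{itemize}
\item The vessel is written as a unicycle followed by a first-order lag that
contains no input (Proposition~\ref{prop:lag}). The hull is estimated from the
lag alone, without returning to the surge and sway equations.
\item Under Assumption~\ref{as:hull}, and for starts with $a$ off its target,
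stability is proved without the energy balance, the weight, or comparison
functions. The bound has the form $Cs(1+s)e^{-ct/(1+s)}$, where $s$ is the size
of the initial state (Theorems~\ref{thm:four} and~\ref{thm:six}).
\item The Lyapunov inequalities of \citet{PK} follow from the same lag. One
scalar estimate of theirs is kept for this purpose, because their inequality
implies it (Remark~\ref{rem:needed}). A sum of squares satisfies the same
inequality without that estimate (Remark~\ref{rem:quad}).
\end{itemize}

\paragraph{Nomenclature.}\leavevmode
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
$p,\ \rho=|p|,\ \theta$ & Position error, distance and heading error of the hull.\\
$u_b,\ v_b,\ r_b$ & Surge speed, sway speed, yaw rate.\\
$a,\ a_d,\ u_a$ & Zero-sideslip point, its target, its forward speed.\\
$\rho_a,\ \delta_a,\ \gamma_a$ & Range, polar angle and line-of-sight angle of $a$.\\
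$q,\ T_1,\ T_2$ & Signal that drives the lag; time constants of the lag.\\
$C,\ c$ & Positive constants, set by the hull and the gains, that may change between lines.\\
$f\asymp g$ & $f\le Cg$ and $g\le Cf$.\\
\bottomrule
\end{tabular}
\end{center}

%=====================================================================
\section{Vessel model}

Identify the plane with $\mathbb C$, with the scalar product
$x\cdot y=\operatorname{Re}(\bar xy)$. Put the origin at the desired position and
the real axis along the desired heading. The vessel obeys
\begin{subequations}\label{eq:model}
\begin{align}
\dot p&=(u_b+iv_b)e^{i\theta},\qquad \dot\theta=r_b,\label{eq:kin}\\
\dot v_b&=(X_0+X_1u_b)\,r_b+Y_0v_b,\label{eq:sway}\\
\dot u_b&=f_u+\tau_u,\qquad \dot r_b=f_r+\tau_r,\label{eq:act}
\end{align}
\end{subequations}
where $f_u$ and $f_r$ are polynomials in $(u_b,v_b,r_b)$ that vanish at zero.
Equations \eqref{eq:kin}, \eqref{eq:sway} with inputs $(u_b,r_b)$ form the
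\emph{four-state model}, and all of \eqref{eq:model} with inputs
$(\tau_u,\tau_r)$ forms the \emph{six-state model}. Appendix~\ref{app:polar}
matches this notation to that of \citet{PK}.

\begin{assumption}\label{as:hull}
The coefficients $X_0$, $X_1$, $Y_0$ are constant, with $X_1<0$ and $Y_0<0$.
\end{assumption}

The coefficient $X_0$, which represents the fore-aft asymmetry, is arbitrary. We
write
\[
T_1=\frac{X_1}{Y_0}>0,\qquad T_2=-\frac1{Y_0}>0,\qquad \ell=\frac{X_0}{Y_0}.
\]
The objective is to keep the solutions bounded and to achieve
\begin{equation}\label{eq:objective}
(\rho,\theta,u_b,v_b,r_b)\to0 ,
\end{equation}
and, in the six-state model, also $(\tau_u,\tau_r)\to0$.

%=====================================================================
\section{Zero-sideslip point and the lag behind it}

\begin{definition}[Zero-sideslip point; \citealp{PK}]\label{def:a}
The point $a$, its target $a_d$ and its polar variables are given by
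\begin{equation}\label{eq:a}
a=p+(\ell+T_1u_b+iT_2v_b)e^{i\theta},\qquad a_d=\ell,\qquad
a_d-a=\rho_ae^{i\delta_a},\qquad \gamma_a=\delta_a-\theta .
\end{equation}
\end{definition}

The angles are real numbers, continuous in time, with any initial determination.
Where $\rho_a>0$, the variables $(\rho_a,\delta_a,\gamma_a,u_b,v_b)$ are smooth
local coordinates for $(p,\theta,u_b,v_b)$.

\begin{proposition}[Unicycle equations; \citealp{PK}]\label{prop:uni}
Under Assumption~\ref{as:hull}, consider a solution of \eqref{eq:kin},
\eqref{eq:sway} with differentiable $u_b$, and define $u_a$ by
\begin{equation}\label{eq:surge}
T_1\dot u_b=u_a-u_b+T_2v_br_b .
\end{equation}
Then $\dot a=u_ae^{i\theta}$ and, where $\rho_a>0$,
\begin{equation}\label{eq:uni}
\dot\rho_a=-u_a\cos\gamma_a,\qquad \rho_a\dot\delta_a=u_a\sin\gamma_a,\qquad
\dot\gamma_a=\dot\delta_a-r_b .
\end{equation}
\end{proposition}

\begin{proof}
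By \eqref{eq:a} and \eqref{eq:kin},
\[
\dot a\,e^{-i\theta}=\bigl(u_b+T_1\dot u_b-T_2v_br_b\bigr)
+i\bigl(v_b+T_2\dot v_b+(\ell+T_1u_b)r_b\bigr).
\]
The real part is $u_a$, and the imaginary part vanishes by \eqref{eq:sway}. Hence
$\dot\rho_a+i\rho_a\dot\delta_a=-\dot a\,e^{-i\delta_a}=-u_ae^{-i\gamma_a}$.
\end{proof}

We now read Definition~\ref{def:a} as an equation for $p$. Let $T=T(\theta)$ be
the symmetric linear map of the plane that scales the forward direction
$e^{i\theta}$ by $T_1$ and the lateral direction $ie^{i\theta}$ by $T_2$. By
\eqref{eq:kin}, the first equation of \eqref{eq:a} is the first-order lag
\begin{equation}\label{eq:lag}
\boxed{\;T\dot p+p=q,\qquad q=a-\ell e^{i\theta}.\;}
\end{equation}
Both $T$ and $q$ depend only on the pose $(a,\theta)$ of the unicycle.

\begin{proposition}[The hull follows the zero-sideslip point]\label{prop:lag}
In the setting of Proposition~\ref{prop:uni}, let $E=T_1^2u_b^2+T_2^2v_b^2$,
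$\mu=1/\max\{T_1,T_2\}$ and $M=1/\min\{T_1,T_2\}$. Then
\begin{subequations}
\begin{align}
\bigl|\rho-\sqrt E\bigr|&\le|q|\le\rho_a+|\ell|\,|\theta|,\label{eq:tri}\\
\tfrac{d}{dt}\rho^2&\le-\mu\rho^2+M|q|^2,\label{eq:pos}\\
\dot E&\le T_1(u_a^2-u_b^2)+T_2(\ell^2r_b^2-v_b^2).\label{eq:vel}
\end{align}
\end{subequations}
\end{proposition}

\begin{proof}
We have $\sqrt E=|T\dot p|=|q-p|$ and $q=(a-a_d)+\ell(1-e^{i\theta})$, so
\eqref{eq:tri} follows from the triangle inequality. For a symmetric positive
definite $S$,
\begin{equation}\label{eq:square}
2x\cdot S(y-x)=y\cdot Sy-x\cdot Sx-(y-x)\cdot S(y-x)\le y\cdot Sy-x\cdot Sx .
\end{equation}
By \eqref{eq:lag}, this applies once to positions and once to velocities:
\begin{align*}
\tfrac{d}{dt}|p|^2&=2p\cdot T^{-1}(q-p)\le q\cdot T^{-1}q-p\cdot T^{-1}p,\\
\tfrac{d}{dt}|q-p|^2&=2\dot p\cdot T(\dot q-\dot p)\le\dot q\cdot T\dot q-\dot p\cdot T\dot p .
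\end{align*}
The first line gives \eqref{eq:pos}. The second is \eqref{eq:vel}, because
$\dot q=(u_a-i\ell r_b)e^{i\theta}$.
\end{proof}

The map $T(\theta)$ is never differentiated, so \eqref{eq:pos} holds however fast
the vessel turns.

%=====================================================================
\section{Roadmap of the proof}

The angles decay on their own, the range $\rho_a$ follows the angles, and the
hull follows both by \eqref{eq:pos}. The speeds are then recovered algebraically
from \eqref{eq:tri}. This is the whole stability proof, and
Table~\ref{tab:steps} compares it with the original. Inequality \eqref{eq:vel}
serves only to verify the Lyapunov functions that appear in the statements.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{PK} & This paper\\
\midrule
Unicycle equations & Componentwise, in the body frame & One complex derivative\\
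Angles & From \citet{todorovski} & Same computation, included\\
Hull & Surge--sway energy balance & Definition of $a$\\
Asymmetry $X_0\ne0$ & Yaw-rate bound and nonlinear weight & $|1-e^{i\theta}|\le|\theta|$\\
$\mathcal{KL}$ estimate & From a strict Lyapunov function & Three scalar linear inequalities\\
\bottomrule
\end{tabular}
\caption{Steps of the two proofs of the stability estimate.}
\label{tab:steps}
\end{table}

%=====================================================================
\section{Four-state model under dynamic feedback}

The GloBa law of \citet[Thm.~7]{todorovski} is
\begin{equation}\label{eq:globa}
u_a=k_1\rho_a\cos\gamma_a,\qquad
\omega^\star=\frac{k_1}2\Bigl(1+\frac{k_2}{\sigma^2}\Bigr)\sin2\gamma_a+k_4z+k_3\psi\delta_a,
\end{equation}
where, with $(\sin z)/z=1$ at $z=0$,
\[
\sigma=\sqrt{1+4k_2^2\delta_a^2},\qquad
z=\gamma_a+\tfrac12\arctan(2k_2\delta_a),\qquad
\psi=\frac{\sin z}{z}\cos(z-2\gamma_a).
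\]
Its angular Lyapunov function and dissipation are
\[
U=\delta_a^2+\frac{k_1}{k_3}z^2,\qquad
W=\frac{2k_1k_2}{\sigma}\,\delta_a^2+\frac{2k_1k_4}{k_3}\,z^2 .
\]
The weight and the constants of \citet{PK} are
\begin{gather*}
\Phi_\kappa(U)=U+\frac{\kappa}{6k_2^2}\Bigl[(1+4k_2^2U)^{3/2}-1\Bigr],\qquad
\kappa=\varepsilon\max\Bigl\{\frac{A^2}{k_1k_2},\frac{k_3B^2}{k_1k_4}\Bigr\},\\
\varepsilon=\frac{\ell^2}{k_1|X_1|},\qquad
A=k_3+k_1k_2(1+k_2),\qquad B=k_4+k_1(1+k_2).
\end{gather*}

\begin{theorem}[GloBa parks the four-state vessel]\label{thm:four}
Suppose that Assumption~\ref{as:hull} holds and $k_1,\dots,k_4>0$. In
\eqref{eq:kin}, \eqref{eq:sway}, set $r_b=\omega^\star$ and generate $u_b$ by
\eqref{eq:surge}, with $u_a$ and $\omega^\star$ from \eqref{eq:globa}.
\begin{enumerate}
\item[(i)] Each initial state with $\rho_a(0)>0$ gives a unique solution on
$[0,\infty)$. Along it, $\rho_a>0$, \eqref{eq:objective} holds, and
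$\Upsilon=\rho_a+|\delta_a|+|\gamma_a|+|u_b|+|v_b|$ obeys the class
$\mathcal{KL}$ estimate
\begin{equation}\label{eq:KL}
\Upsilon(t)\le\beta(\Upsilon(0),t),\qquad \beta(s,t)=Cs(1+s)\,e^{-ct/(1+s)},
\end{equation}
with $C,c>0$ independent of the initial state.
\item[(ii)] As a function of $(\rho_a,\delta_a,\gamma_a,u_b,v_b)$,
\[
V=\rho_a^2+\frac{X_1^2u_b^2+v_b^2}{k_1Y_0X_1}+\Phi_\kappa(U)
\]
is positive definite and radially unbounded, and in closed loop
\begin{equation}\label{eq:Vdot}
\dot V\le-k_1\rho_a^2\cos^2\gamma_a-\frac{u_b^2}{k_1}-\frac{v_b^2}{k_1|X_1|}-W .
\end{equation}
\end{enumerate}
\end{theorem}

This is \citet[Thm.~1]{PK}, where the form of $\beta$ is left unspecified.

\begin{proof}[Proof of Theorem~\ref{thm:four}]
\emph{Local solution.} By \eqref{eq:uni} and \eqref{eq:globa},
\[
\dot\rho_a=-k_1\rho_a\cos^2\gamma_a,\qquad
\dot\delta_a=\tfrac{k_1}2\sin2\gamma_a,\qquad \dot\gamma_a=\dot\delta_a-r_b .
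\]
With \eqref{eq:sway} and \eqref{eq:surge}, this is a smooth system on
$\mathbb R^5$. We work with its unique maximal solution, on which
$\rho_a(0)e^{-k_1t}\le\rho_a(t)\le\rho_a(0)$.

\emph{Angles.} We have
$2z\psi=\sin2\gamma_a+\sin(2z-2\gamma_a)=\sin2\gamma_a+2k_2\delta_a/\sigma$ and
$\dot z=(1+k_2/\sigma^2)\dot\delta_a-r_b$. Therefore
\begin{equation}\label{eq:angles}
\dot\delta_a=-\frac{k_1k_2}{\sigma}\delta_a+k_1\psi z,\qquad
\dot z=-k_4z-k_3\psi\delta_a,\qquad\text{and so}\qquad \dot U=-W .
\end{equation}
From $|z-\gamma_a|\le k_2|\delta_a|$, $\theta=\delta_a-\gamma_a$ and
\eqref{eq:tri},
\begin{equation}\label{eq:equiv}
U\asymp\delta_a^2+\gamma_a^2,\qquad |q|^2\le C(U+\rho_a^2),\qquad
\Upsilon^2\asymp U+\rho_a^2+\rho^2 .
\end{equation}

\emph{Part (i).} Let $s=\Upsilon(0)$. Since $U$ and $\rho_a$ do not increase,
$\sigma\le C(1+s)$ and $\rho_a\le s$. Using $\sigma W\ge cU$,
$\cos^2\gamma_a\ge1-\gamma_a^2$ and \eqref{eq:pos}, in this order, we obtain
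\begin{equation}\label{eq:three}
\dot U\le-\nu U,\qquad
\tfrac{d}{dt}\rho_a^2\le-2k_1\rho_a^2+Cs^2U,\qquad
\tfrac{d}{dt}\rho^2\le-\mu\rho^2+C(U+\rho_a^2).
\end{equation}
Here $\nu=2c/(1+s)$, with $c$ decreased if necessary so that
$4c\le\min\{2k_1,\mu\}$. If $y\ge0$ satisfies $\dot y\le-ky+Ne^{-\nu t}$ with
$N\ge0$ and $k\ge2\nu$, then $y(t)\le(y(0)+2N/k)e^{-\nu t}$. Going through
\eqref{eq:three} from left to right, each of $U$, $\rho_a^2$ and $\rho^2$ is
therefore at most $Cs^2(1+s^2)e^{-\nu t}$. By \eqref{eq:equiv}, this gives
\eqref{eq:KL}. The solution is bounded, hence defined on $[0,\infty)$, and
\eqref{eq:objective} follows because $\omega^\star$ is continuous and vanishes at
$\delta_a=\gamma_a=0$.

\emph{Part (ii).} We have $V=\rho_a^2+E/(k_1T_1)+\Phi_\kappa(U)$, which is
positive definite and radially unbounded by \eqref{eq:equiv}. Since
$\frac{d}{dt}\rho_a^2=-2u_a^2/k_1$, $T_2/T_1=1/|X_1|$ and
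$\Phi_\kappa'(U)=1+\kappa\sqrt{1+4k_2^2U}\ge1+\kappa\sigma$, \eqref{eq:vel} gives
\begin{equation}\label{eq:Vsum}
\dot V\le-\frac{u_a^2}{k_1}-\frac{u_b^2}{k_1}-\frac{v_b^2}{k_1|X_1|}-W
+\bigl(\varepsilon r_b^2-\kappa\sigma W\bigr).
\end{equation}
With $\sigma\ge1$, $|\psi|\le1$ and $\frac12|\sin2\gamma_a|\le|z|+k_2|\delta_a|$,
\eqref{eq:globa} gives, as in \citet{PK},
\begin{equation}\label{eq:yaw}
|\omega^\star|\le A|\delta_a|+B|z|,\qquad
\varepsilon(\omega^\star)^2\le2\varepsilon(A^2\delta_a^2+B^2z^2)\le\kappa\sigma W .
\end{equation}
Thus the last term of \eqref{eq:Vsum} is nonpositive, which proves
\eqref{eq:Vdot}.
\end{proof}

Because the lag contains no input, the step from the unicycle to the hull does not
depend on the control law.

\begin{corollary}[Unicycle estimates carry over to the vessel]\label{cor:any}
Suppose that Assumption~\ref{as:hull} holds. Let a continuous feedback for
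$(u_a,r_b)$ give the unicycle \eqref{eq:uni} solutions on $[0,\infty)$ with
$\rho_a>0$ and $\chi(t)\le\beta_0(\chi(0),t)$, where $\beta_0\in\mathcal{KL}$ and
$\chi\ge\rho_a+|\delta_a|+|\gamma_a|$ is a function of the unicycle state. Apply
it to the four-state model through \eqref{eq:surge}. Then the corresponding
solutions exist on $[0,\infty)$ and, with $s=\chi(0)+|u_b(0)|+|v_b(0)|$,
\[
\rho(t)+|u_b(t)|+|v_b(t)|\le
C\Bigl[\beta_0(s,t/2)+\bigl(s+\beta_0(s,0)\bigr)e^{-\mu t/4}\Bigr].
\]
\end{corollary}

\begin{proof}
Along a solution of the unicycle, \eqref{eq:sway} and \eqref{eq:surge} are linear
equations for $(u_b,v_b)$ with continuous coefficients, so their solution is
global. By \eqref{eq:tri}, $|q(t)|\le C\beta_0(s,t)$ and $\rho(0)\le Cs$.
Integrating \eqref{eq:pos} and splitting the integral at $t/2$ bounds $\rho$. Then
\eqref{eq:tri} bounds the speeds.
\end{proof}

%=====================================================================
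\section{Six-state model under static feedback}

The yaw rate is now a state. Let
\[
\tilde r=r_b-\omega^\star,\qquad U_6=U+\tilde r^2,\qquad W_6=W+2k_5\tilde r^2,\qquad
\kappa_6=\max\{2\kappa,\varepsilon/k_5\}.
\]

\begin{theorem}[GloBa parks the six-state vessel]\label{thm:six}
Suppose that Assumption~\ref{as:hull} holds and $k_1,\dots,k_5>0$. With $u_a$ and
$\omega^\star$ from \eqref{eq:globa}, apply to \eqref{eq:model} the feedback
\begin{align*}
\tau_u&=-f_u+\frac{u_a-u_b+T_2v_br_b}{T_1},\\
\tau_r&=-f_r+\frac{k_1}2\sin(2\gamma_a)\frac{\partial\omega^\star}{\partial\delta_a}
+\Bigl(\frac{k_1}2\sin(2\gamma_a)-r_b\Bigr)\frac{\partial\omega^\star}{\partial\gamma_a}
+\frac{k_1}{k_3}z-k_5\tilde r .
\end{align*}
Then both parts of Theorem~\ref{thm:four} hold for the state
$(\rho_a,\delta_a,\gamma_a,u_b,v_b,r_b)$, with $\Upsilon+|r_b|$, $U_6$, $W_6$,
$\kappa_6$ in place of $\Upsilon$, $U$, $W$, $\kappa$. Moreover,
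$(\tau_u,\tau_r)\to0$.
\end{theorem}

This is \citet[Thm.~3]{PK}.

\begin{proof}[Proof of Theorem~\ref{thm:six}]
The input $\tau_u$ enforces \eqref{eq:surge}, and $\tau_r$ gives
$\dot{\tilde r}=(k_1/k_3)z-k_5\tilde r$. The equation for $\dot z$ in
\eqref{eq:angles} acquires the term $-\tilde r$, so $\dot U_6=-W_6$. Also
$\sigma W_6\ge cU_6$, and $U_6\asymp\delta_a^2+\gamma_a^2+r_b^2$ by the first
inequality of \eqref{eq:yaw}. Hence \eqref{eq:three}, the last relation of
\eqref{eq:equiv}, and \eqref{eq:Vsum} hold with the stated replacements. Part~(i)
follows as before, and part~(ii) follows from
\[
\varepsilon r_b^2\le2\varepsilon(\omega^\star)^2+2\varepsilon\tilde r^2
\le2\kappa\sigma W+2\varepsilon\tilde r^2\le\kappa_6\sigma W_6 .
\]
Finally, $\tau_u$ and $\tau_r$ are smooth in the six states and equal zero when
these do, so they tend to zero.
\end{proof}

%=====================================================================
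\section{Scope and earlier work}

\begin{remark}[The step retained from the original proof]\label{rem:needed}
Inequality \eqref{eq:vel} is an equality where $\dot p=\dot q$, that is, at
$u_b=u_a$, $v_b=-\ell r_b$. Such a state exists for every
$(\rho_a,\delta_a,\gamma_a)$. In Theorem~\ref{thm:four}, \eqref{eq:Vdot} is
therefore equivalent to the scalar inequality
$\varepsilon(\omega^\star)^2\le\kappa\sqrt{1+4k_2^2U}\,W$ of
\citet[Eq.~(21)]{PK}, and every proof of part~(ii) establishes that inequality.
Part~(i) does not use it.
\end{remark}

\begin{remark}[A Lyapunov function without the weight]\label{rem:quad}
Let $d=a-a_d-p$. For a sufficiently large constant $\lambda$, part~(ii) also holds
for the sum of squares
\[
Q=\rho_a^2+\frac{|d|^2}{k_1T_1}+\lambda U .
\]
Indeed, $d=T\dot p-b$ with $b=\ell(1-e^{i\theta})$, and $|b|^2\le C\min\{U,1\}$,
so $Q\asymp\Upsilon^2$. The identity in \eqref{eq:square} and the bound
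$-\dot d\cdot T\dot d-2b\cdot\dot d\le M|b|^2$ give
\[
\tfrac{d}{dt}|d|^2=2\dot p\cdot T(\dot a-\dot p)-2b\cdot\dot d
\le T_1(u_a^2-u_b^2)-T_2v_b^2+M|b|^2 .
\]
Since $W\ge cU/\sqrt{1+4k_2^2U}\ge c\min\{U,1\}$, we can choose $\lambda$ with
$M|b|^2/(k_1T_1)\le(\lambda-1)W$, and \eqref{eq:Vdot} follows for $Q$. The same
argument applies with $U_6$ and $W_6$.
\end{remark}

\begin{remark}[Further steering laws]
Theorems~1--8 of \citet{todorovski} establish the hypothesis of
Corollary~\ref{cor:any} for eight steering laws, each on its own state space and
under its own gain condition. There $\chi=\rho_a+|\delta_a|+|\gamma_a|$, with any
angle $\alpha$ that is confined to $(-\pi,\pi)$ replaced by $2\tan(\alpha/2)$. All
eight laws therefore give a $\mathcal{KL}$ estimate for the four-state vessel, for
every $X_0$. \citet{PK} treat GloBa and BoLSA for every $X_0$, and the other six
for $X_0=0$. The law of \citet[Thm.~2]{kim} has $\beta_0(s,t)=Cse^{-ct}$ with
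unconstrained angles, so it makes the four-state vessel globally exponentially
stable in $(\rho_a,\delta_a,\gamma_a,u_b,v_b)$, on $\rho_a>0$. These cited results
are not used in Theorems~\ref{thm:four} and~\ref{thm:six}.
\end{remark}

\begin{remark}[Earlier cascades]\label{rem:prior}
For diagonal hulls, the body-frame components of $a$ already serve as coordinates
in \citet{mazenc} and \citet{dongguo}, as \citet[Remark~8]{PK} point out.
\citet[Lemma~1]{ma11} shows, for non-diagonal hulls, that stabilizing a reduced
subsystem stabilizes the ship. The driven states there are the forward position
error and a sway speed shifted by multiples of the yaw rate and the heading. The
vector $d$ of Remark~\ref{rem:quad} contains a similar heading shift. Those driven
states are forced by the yaw rate, whereas \eqref{eq:lag}, written for the
earth-fixed position, is forced by the pose alone. The triangular structure of
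\eqref{eq:uni}, \eqref{eq:surge}, \eqref{eq:sway} is also used by \citet{KP} for
docking to a moving ship.
\end{remark}

\begin{remark}[Restrictions]
As in \citet{PK}, stability refers to the polar variables of $a$, starts with
$a=a_d$ are excluded, and the sway equation has no term in $u_bv_b$. Of their
results for BoLSA, only the four-state stability estimate is recovered here,
through Corollary~\ref{cor:any}.
\end{remark}

%=====================================================================
\section{Conclusions}

Under Assumption~\ref{as:hull}, the vessel is a unicycle followed by the lag
\eqref{eq:lag}. Completing a square in the positions shows that the hull stops
when the unicycle parks, for symmetric and asymmetric damping alike. Completing
the same square in the velocities leads to the Lyapunov inequalities of
\citet{PK}. Their nonlinear weight comes from the choice of Lyapunov function and
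is not needed for stability.

\appendix
\section{Correspondence with the real polar variables}\label{app:polar}

For $\rho>0$, write $-p=\rho e^{i\delta}$ and $\gamma=\delta-\theta$. Then
\eqref{eq:kin} and \eqref{eq:a} give
\[
\dot\rho+i\rho\dot\delta=-(u_b+iv_b)e^{-i\gamma},\qquad
\rho_ae^{i\gamma_a}=\rho e^{i\gamma}-T_1u_b-iT_2v_b-\ell(1-e^{-i\theta}).
\]
The real and imaginary parts are Eqs.~(1a), (1b), (6a) and (6b) of \citet{PK}, and
$\dot\gamma=\dot\delta-r_b$ is their Eq.~(1c). Dividing \eqref{eq:surge} by $T_1$
gives $\dot u_b=(Y_0/X_1)(u_a-u_b)-v_br_b/X_1$, which is their Eq.~(11a). Since
\eqref{eq:model} is regular at $p=0$, the proofs cover solutions along which the
hull crosses the desired position.

\end{document}
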